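\documentclass[a4paper,10pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem*{theoremp}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{problem}{Problem}
\newtheorem{definition}{Definition}

\def\rr{\mathbb{R}}
\def\E{\mathbb{E}}
\def\pp{\mathbb{P}}
\def\eps{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{Tverberg partitions with almost no loss of volume}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how many convex sets of volume one in $\rr^d$ guarantee a partition into $r$ parts whose convex hulls intersect in volume at least $1-\eps$. We show that the answer is $d\,r\,\eps^{-(d-1)/(d+1)}$, up to factors polylogarithmic in $dr/\eps$. In each fixed dimension our bounds are tight up to a constant. Sarkar, Xue, and Sober\'on obtained volume $d^{-d}$ from about $rd^2/2$ sets. With the same number of sets we obtain volume $1-o(1)$, unless $r$ is nearly exponential in $d$, and volume $(c/\log d)^{3d/2}$ for every $r$.
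\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Tverberg's theorem is one of the central results of combinatorial geometry. It states that \textit{any $(r-1)(d+1)+1$ points of $\rr^d$ can be split into $r$ classes so that some point lies in the convex hull of every class} \cite{Tve}. Its many extensions are surveyed in \cite{BS}.

In the \textit{quantitative} extensions, the convex hulls are required to share a large set. This line of work began with the Helly theorem for the volume of B\'ar\'any, Katchalski, and Pach \cite{BKP}; see \cite{Nas, Iva} for later progress. On the Tverberg side, the points are replaced by convex sets of volume one. For a family $\mathcal{A}$ of sets, we write $\conv\mathcal{A}$ for the convex hull of its union.

\begin{theoremp}[Sarkar, Xue, Sober\'on 2019 \cite{SXS}]
Any $(r-1)\left(\frac{d(d+3)}{2}+1\right)+1$ convex sets of volume one in $\rr^d$ can be split into parts $\mathcal{A}_1,\ldots,\mathcal{A}_r$ with $\vol\big(\bigcap_{j}\conv\mathcal{A}_j\big)\ge d^{-d}$.
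\end{theoremp}

The factor $d^{-d}$ is the price of replacing each set by its John ellipsoid. The same reduction underlies Dillon's selection and colorful Tverberg theorems for the volume \cite{Dil}. Rolnick and Sober\'on \cite{RS}, following work on the diameter \cite{Sob}, showed that the loss can be made arbitrarily small if enough sets are given. Their method passes through polytopes that approximate a convex body up to a factor $1-\eps$ in volume. Such polytopes may need $(c/\eps)^{(d-1)/2}$ vertices, so the number of sets used is exponential in the dimension.

We show that a small loss is much cheaper than this. Let $T(d,r,\eps)$ be the least $n$ such that every family of $n$ convex sets of volume one in $\rr^d$, with repetitions allowed, has a partition $\mathcal{A}_1,\ldots,\mathcal{A}_r$ with
\[
\vol\Big(\bigcap_{j=1}^r\conv\mathcal{A}_j\Big)\ge 1-\eps.
\]
Throughout, $d,r\ge2$ and $0<\eps\le 1/2$. The letters $c,C$ denote positive absolute constants, which may change from line to line unless they carry a subscript.

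\begin{theorem}[Tverberg for volume with a small loss]\label{thm-main}
For all $d$, $r$, and $\eps$,
\[
\frac{c}{\min\{d,\log(1/\eps)\}}\ \le\ \frac{T(d,r,\eps)}{d\,r\,\eps^{-\frac{d-1}{d+1}}}\ \le\ C\min\left\{d\log d,\ \log^2\frac d\eps\,\log\frac{dr}{\eps}\right\}.
\]
\end{theorem}

In a fixed dimension this gives $T(d,r,\eps)=\Theta_d\big(r\,\eps^{-(d-1)/(d+1)}\big)$. For example, the number of sets needed in the plane is $\Theta(r\eps^{-1/3})$. In high dimensions, $O(rd\log^2d\,\log(dr))$ sets already give volume $0.99$. For $\log r\le cd/\log^2d$, this improves both the number of sets and the volume in the theorem of Sarkar, Xue, and Sober\'on. If we keep their number of sets, we get the following.

\begin{corollary}[Tverberg for volume with quadratically many sets]\label{cor-same}
Any family of $(r-1)\left(\frac{d(d+3)}{2}+1\right)+1$ convex sets of volume one in $\rr^d$ has a partition $\mathcal{A}_1,\ldots,\mathcal{A}_r$ with
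\[
\vol\Big(\bigcap_{j=1}^r\conv\mathcal{A}_j\Big)\ge\max\left\{1-\frac{C\log^2d\,\log(dr)}{d},\ \Big(\frac{c}{\log d}\Big)^{3d/2}\right\}.
\]
\end{corollary}

We do not use a parametrized class of witness sets. Theorem \ref{thm-main} comes from two independent arguments.

\begin{itemize}
\item \textbf{A geometric argument.} We show that a typical member of the family has very little volume outside a suitable depth region. We then construct the parts one at a time, so that each approximates deeper regions with greater accuracy. With a matching construction, this gives the sharp dependence on $r$ and $\eps$. The exponent $(d-1)/(d+1)$ is the one that appears in economic cap coverings \cite{BL}.
\item \textbf{An analytic argument.} We study the expected distance from a point to the convex hull of a random subfamily. Adding one more set barely changes this convex function. Isoperimetry for log-concave measures then forces the function to be tiny on a set of volume almost one. This gives the nearly linear dependence on $d$.
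\end{itemize}

These arguments occupy Sections \ref{sec-geometric} and \ref{sec-analytic}. Theorem \ref{thm-main} and Corollary \ref{cor-same} are deduced at the end of Section \ref{sec-analytic}, and Section \ref{sec-remarks} describes the gaps that remain.

Taking closures changes none of the volumes involved, so we assume that all our sets are convex bodies. It is enough to find $r$ disjoint subfamilies, since unused sets can be added to any part. We write $B_d$ for the Euclidean unit ball and $h_K$ for the support function of $K$.

\section{Tverberg results with a geometric proof}\label{sec-geometric}

In this section we prove the lower bound of Theorem \ref{thm-main} and the first of its two upper bounds.

\begin{theorem}[Tverberg for volume in a fixed dimension]\label{thm-fixed}
We have
\[
\frac{c\,d\,r}{\min\{d,\log(1/\eps)\}}\,\eps^{-\frac{d-1}{d+1}}\le T(d,r,\eps)\le C\,r\,d^2(\log d)\,\eps^{-\frac{d-1}{d+1}}.
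\]
\end{theorem}

We use Gr\"unbaum's inequality: \textit{a real random variable with a log-concave density exceeds its mean with probability at least $1/e$} (see \cite{BGVV}). We also use the following approximation theorem.

\begin{theoremp}[Nasz\'odi, Nazarov, Ryabogin \cite{NNR}]
Let $K\subset\rr^d$ be a convex body with centroid $z$, and let $0<\theta<1/2$. There is a set $Y\subset K$ such that
\begin{equation}\label{eq-nnr}
|Y|\le (C/\theta)^{(d-1)/2}\qquad\mbox{and}\qquad(1-\theta)K+\theta z\subset\conv Y.
\end{equation}
\end{theoremp}

\subsection{Depth regions}

The next definition extends the Tukey depth regions of a point set. Related notions of depth for random sets are studied in \cite{CLM}.

\begin{definition}
Let $\mathcal{F}$ be a family of $n$ convex bodies and $1\le k\le n$. Let $q_k(u)$ be the $k$-th largest of the numbers $h_K(u)$, $K\in\mathcal{F}$, and set
\[
D_k(\mathcal{F})=\{x:\langle x,u\rangle\le q_k(u)\mbox{ for all }u\in S^{d-1}\}.
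\]
For $k>n$ we set $D_k(\mathcal{F})=\emptyset$.
\end{definition}

Each defining half-space contains all but at most $k-1$ members of $\mathcal{F}$. The region $D_k(\mathcal{F})$ lies in $\conv\mathcal{F}$, contains every point that belongs to at least $k$ members, and can only shrink when members are deleted.

If $n\ge(d+1)k$, then $D_k(\mathcal{F})$ has non-empty interior. Indeed, choose a ball of the same radius $\rho>0$ in each member. A centerpoint $z$ of their centers satisfies $q_k(u)\ge\langle z,u\rangle+\rho$ for all $u$.

Deep points are likely to be covered by a random subfamily. The proof is the subsampling argument of Clarkson and Shor \cite{CS}; see \cite{HLO} for estimates of this kind for random points.

\begin{lemma}\label{lem-sample}
Let $x\in D_k(\mathcal{F})$, and let $\mathcal{A}$ contain each member of $\mathcal{F}$ independently with probability $p$. Then $\pp(x\notin\conv\mathcal{A})\le2^{d+1}e^{-pk/2}$.
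\end{lemma}

\begin{proof}
For a non-empty $\mathcal{B}\subset\mathcal{F}$ with $x\notin\conv\mathcal{B}$, let $b$ be the point of $\conv\mathcal{B}$ nearest to $x$, and let $H(\mathcal{B})=\{y:\langle y-b,x-b\rangle\le0\}$. Set $H(\emptyset)=\emptyset$. All members of $\mathcal{B}$ lie in $H(\mathcal{B})$. Since $x\notin H(\mathcal{B})$, at least $k$ members of $\mathcal{F}$ do not.

Form $\mathcal{B}$ by keeping each member of $\mathcal{A}$ independently with probability $1/2$. Let $\Omega$ be the event that $x\notin\conv\mathcal{B}$ and all members of $\mathcal{A}$ lie in $H(\mathcal{B})$. Given $\mathcal{B}$, the other members of $\mathcal{F}$ belong to $\mathcal{A}$ independently, each with probability at least $p/2$. Hence $\pp(\Omega)\le e^{-pk/2}$.

Now fix $\mathcal{A}$ with $x\notin\conv\mathcal{A}$. If $\mathcal{A}$ is empty, then $\Omega$ holds. Otherwise, the point of $\conv\mathcal{A}$ nearest to $x$ lies in the convex hull of at most $d+1$ members, and $\Omega$ holds if these are kept. Hence $\pp(\Omega)\ge2^{-d-1}\pp(x\notin\conv\mathcal{A})$.
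\end{proof}

The next lemma is a substitute for Borell's lemma that needs no symmetry.

\begin{lemma}\label{lem-three}
Let $P\subset Q$ be convex bodies, and suppose that the centroid of $P$ is the origin. Then
\[
\log\frac{\vol(Q\cap3P)}{\vol P}\ge c\min\left\{1,\frac{\vol(Q\setminus P)}{\vol P}\right\}.
\]
\end{lemma}

\begin{proof}
Let $\alpha=\vol(Q\setminus P)/\vol Q$. If $\alpha>1/200$, replace $Q$ by a convex body between $P$ and $Q$ for which $\alpha=1/200$. So we may assume $\alpha\le1/200$. Let $X_1,X_2,X_3$ be independent uniform points of $Q$, and let $Y$ be their average.

Condition on $Y=y$, where $y\notin P$ is an interior point of $Q$. Choose a linear functional $\ell$ with $\ell<\ell(y)$ on $P$. The triple $(X_1,X_2,X_3)$ is now uniform on a convex set which is invariant under permutations of the three points. Thus the variables $\ell(X_i)-\ell(y)$ are log-concave, have mean zero, and add up to zero. At most two of them are positive, and the expected number of positive ones is at least $3/e$. With probability at least $3/e-1>1/10$, two are positive, and then two of the $X_i$ lie outside $P$. Removing the conditioning gives $\pp(Y\notin P)\le10\cdot3\alpha^2$.

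Next, condition on $X_1=x\notin3P$ and on $X_2,X_3\in P$. Choose $\ell$ with $\ell<\ell(x)/3$ on $P$. With probability at least $1/e$ we have $\ell(X_2+X_3)>0$, and then $Y\notin P$. Therefore,
\[
\pp(X_1\notin3P)\le\frac{e}{(1-\alpha)^2}\cdot30\alpha^2\le\frac\alpha2.
\]
It follows that $\vol(Q\cap3P)/\vol P\ge(1-\alpha/2)/(1-\alpha)\ge1+\alpha/2$.
\end{proof}

We can now prove the estimate that produces the exponent.

\begin{lemma}\label{lem-outside}
Let $\mathcal{F}$ be a family of $n$ convex bodies, let $\delta=k/n\le c/d$, and let $D=D_k(\mathcal{F})$. At least half of the members $K\in\mathcal{F}$ satisfy
\[
\vol(K\setminus D)\le C\,d\,\delta^{\frac{d+1}{d-1}}\vol D.
\]
\end{lemma}

\begin{proof}
Place the origin at an interior point of $D$, to be chosen below. Let $\sigma$ be the cone probability measure on $\partial D$, that is, the radial projection of the uniform measure on $D$. Put $Q_K=\conv(D\cup K)$ and $\sigma_K=\sigma(\partial D\cap\operatorname{int}Q_K)$.

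Since $q_k$ is continuous, each point of $\partial D$ lies on the boundary of a defining half-space of $D$. It therefore lies in $\operatorname{int}Q_K$ for fewer than $k$ members $K$. Hence $\sum_K\sigma_K\le k$, and at least $3n/4$ members satisfy $\sigma_K\le4\delta$.

By the Brunn--Minkowski inequality, $t\mapsto\log\vol(Q_K\cap tD)$ is concave. Integration in polar coordinates shows that its right derivative at $t=1$ is $d\sigma_K$. So, for at least $3n/4$ members,
\begin{equation}\label{eq-growth}
\log\frac{\vol(Q_K\cap(1+t)D)}{\vol D}\le4d\delta t\qquad\mbox{for all }t\ge0.
\end{equation}

Let $\theta=C_0\delta^{2/(d-1)}$, where $C_0$ is large. It suffices to show that half of the members satisfy $\vol(Q_K\setminus D)\le Cd\delta\theta\vol D$. If $\theta\ge1/2$, put the origin at the centroid of $D$. Since $d\delta$ is small, the claim follows from Lemma \ref{lem-three} and \eqref{eq-growth} with $t=2$.

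If $\theta<1/2$, put the origin at the Santal\'o point of $D$. Then the polar body $D^\circ=\conv\{u/q_k(u):u\in S^{d-1}\}$ has its centroid at the origin. By \eqref{eq-nnr} and Carath\'eodory's theorem, $(1-\theta)D^\circ$ lies in the convex hull of at most
\[
(d+1)(C/\theta)^{(d-1)/2}=(d+1)(C/C_0)^{(d-1)/2}\delta^{-1}\le(4\delta)^{-1}
\]
points of the form $u/q_k(u)$. The intersection of the corresponding half-spaces lies in $(1+2\theta)D$, and it contains all but at most $k/(4\delta)=n/4$ members. Thus half of the members satisfy both \eqref{eq-growth} and $Q_K\subset(1+2\theta)D$. For these, $\vol Q_K\le e^{8d\delta\theta}\vol D\le(1+16d\delta\theta)\vol D$.
\end{proof}

\subsection{Polytopes in which every facet matters}

The lower bound rests on the following construction.

\begin{lemma}\label{lem-polytope}
For every $d\ge2$ and $\lambda>0$ there is a polytope in $\rr^d$, defined by $N\ge(96\lambda)^{-(d-1)/(d+1)}$ half-spaces, such that deleting any one of them multiplies the volume by at least $e^\lambda$ or makes it infinite.
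\end{lemma}

\begin{proof}
For a finite $U\subset S^{d-1}$, let $P_U=\{x:\langle x,u\rangle\le1\mbox{ for all }u\in U\}$. Choose $U$ so that $\log\vol P_U+2\lambda|U|$ is within $\lambda$ of its infimum, and let $N=|U|$. Deleting a vector from $U$ raises $\log\vol P_U$ by at least $\lambda$. Adding a vector lowers it by at most $3\lambda$. It remains to bound $N$.

The normalized measure of a spherical cap of angular radius $\theta\le\pi/2$ is
\[
\omega(\theta)=\frac{\int_0^\theta\sin^{d-2}t\,dt}{2\int_0^{\pi/2}\sin^{d-2}t\,dt}.
\]
The denominator is at least $2/(d-1)$, so $\omega(\theta)\le\theta^{d-1}/2$. Concavity of the sine gives $\omega(s\theta)\ge s^{d-1}\omega(\theta)$ for $0\le s\le1$. Choose $\theta$ with $\omega(\theta)=1/(2N)$, and let $\theta'=2^{-1/(d-1)}\theta$. Then $\theta\ge N^{-1/(d-1)}$ and $\omega(\theta')\ge1/(4N)$. For $R=1/\cos\theta$ and $R'=1/\cos\theta'$ we have
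\[
(R/R')^d-1\ge d\log(R/R')\ge\frac d2\left(\theta^2-\theta'^2\right)\ge\frac{\theta^2}2.
\]

At least half of the sphere of radius $R$ lies in $P_U$. Consequently, $\vol(P_U\setminus R'B_d)\ge(\theta^2/4)\vol(R'B_d)$, and at least a $\theta^2/8$ fraction of $P_U$ lies outside $R'B_d$. Adding a uniformly random unit vector to $U$ cuts off each such point with probability at least $1/(4N)$. Therefore $3\lambda\ge\theta^2/(32N)\ge N^{-(d+1)/(d-1)}/32$.
\end{proof}

\subsection{The sharp order in a fixed dimension}

\begin{proof}[Proof of Theorem \ref{thm-fixed}]
\textbf{Upper bound.} For large constants $C_1,C_2$, let
\[
k=\lceil C_1rd\log d\rceil,\qquad n=\big\lceil C_2\,dk\,\eps^{-\frac{d-1}{d+1}}\big\rceil,\qquad\delta=k/n.
\]
Then $d\delta\le1/C_2$ and $d\delta^{(d+1)/(d-1)}\le\eps/C_2$. We show that $3n$ sets suffice.

\textit{Step 1: a common body of constant volume.} Let $\mathcal{F}_0$ consist of $n$ of the sets. Lemma \ref{lem-outside} gives $\vol D_k(\mathcal{F}_0)\ge1/2$. By \eqref{eq-nnr} with $\theta=1/(2d)$, there is a set $Y\subset D_k(\mathcal{F}_0)$ of at most $(Cd)^{d/2}$ points such that $P_0=\conv Y$ has volume at least $1/4$.

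Assign the members of $\mathcal{F}_0$ independently and uniformly to $2r$ classes. By Lemma \ref{lem-sample}, the convex hull of a given class fails to contain $P_0$ with probability at most $|Y|2^{d+1}e^{-k/(4r)}\le1/2$. Hence there are disjoint $\mathcal{B}_1,\ldots,\mathcal{B}_r\subset\mathcal{F}_0$ whose convex hulls contain $P_0$.

If $\vol P_0\ge1$ we are done. Otherwise, replace each of the other $2n$ sets $K$ by a convex body $K'$ of volume one with $P_0\subset K'\subset\conv(P_0\cup K)$. It is enough to partition the new family $\mathcal{G}_0$, since we can add $\mathcal{B}_j$ to the $j$-th part afterwards.

By John's theorem, we can choose the origin and the scalar product so that $B_d\subset P_0\subset dB_d$. We keep the normalization of the volume. Suppose that $x\in K'$ and $|x|>d$. The cone with apex $x$ over a largest section of $P_0$ orthogonal to $x$ has volume at least $\frac{|x|-d}{2d^2}\vol P_0$. It follows that $B_d\subset K'\subset RB_d$, where $R=9d^2$.

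\textit{Step 2: constructing the parts.} For integers $t\ge1$, let $\tau_t=2^{-t}\delta^{2/(d-1)}/d$. We claim that every $\mathcal{G}\subset\mathcal{G}_0$ with at least $n$ members has a subfamily $\mathcal{A}$ such that
\begin{equation}\label{eq-scales}
|\mathcal{A}|\le n/r\qquad\mbox{and}\qquad D_{tk}(\mathcal{G})\subset(1+\tau_t)\conv\mathcal{A}\quad\mbox{for all }t\ge1.
\end{equation}

We only need to consider $tk\le|\mathcal{G}|$. Then $D=D_{tk}(\mathcal{G})$ lies between $B_d$ and $RB_d$. Apply \eqref{eq-nnr} to $D$ with $\theta=\tau_t/(4R)$. We get $Y_t\subset D$ with $|Y_t|\le(Cd^32^t)^{(d-1)/2}/\delta$. On the unit sphere,
\[
h_{\conv Y_t}\ge(1-\theta)h_D-\theta R\ge(1-\tau_t/2)h_D,
\]
so $D\subset(1+\tau_t)\conv Y_t$.

We cover all the sets $Y_t$ by sampling and then repairing the failures, as in Rogers' covering argument \cite{Rog}. Select each member of $\mathcal{G}$ independently with probability $1/(4r)$. For each point of $\bigcup_tY_t$ outside the convex hull of the selected members, add at most $d+1$ members of $\mathcal{G}$ whose convex hull contains it. By Lemma \ref{lem-sample}, the expected size of the resulting family is at most
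\[
\frac{n}{2r}+\frac{(d+1)2^{d+1}}{\delta}\sum_{t\ge1}(Cd^32^t)^{(d-1)/2}e^{-tk/(8r)}\le\frac n{2r}+\frac1\delta\le\frac nr,
\]
if $C_1$ is large. This proves the claim.

Apply the claim $r$ times, starting from $\mathcal{G}_0$ and deleting the chosen subfamily each time. We obtain disjoint $\mathcal{A}_1,\ldots,\mathcal{A}_r$, and at least $n$ members are never chosen. Let $\mathcal{G}$ consist of $n$ of these, and let $P=\bigcap_j\conv\mathcal{A}_j$. Depth regions shrink under deletion, so \eqref{eq-scales} gives
\begin{equation}\label{eq-final}
D_{tk}(\mathcal{G})\subset(1+\tau_t)P\qquad\mbox{for all }t\ge1.
\end{equation}

\textit{Step 3: some unused set lies almost entirely in $P$.} The shells $(1+\tau_t)P\setminus(1+\tau_{t+1})P$ cover $(1+\tau_1)P\setminus P$. The $t$-th shell has volume at most $2d\tau_t\vol P$. By \eqref{eq-final}, each of its points belongs to fewer than $(t+1)k$ members of $\mathcal{G}$. Hence
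\[
\frac1n\sum_{K\in\mathcal{G}}\vol\big((K\cap(1+\tau_1)P)\setminus P\big)\le\sum_{t\ge1}(t+1)\delta\cdot2d\tau_t\vol P=6\,\delta^{\frac{d+1}{d-1}}\vol P.
\]
More than half of the terms on the left are at most three times this bound. Also, $D_k(\mathcal{G})$ lies in $(1+\tau_1)P$, which has volume at most $2\vol P$. So, by Lemma \ref{lem-outside}, at least half of the members satisfy
\[
\vol\big(K\setminus(1+\tau_1)P\big)\le Cd\,\delta^{\frac{d+1}{d-1}}\vol P.
\]
A member $K$ with both properties gives $1=\vol K\le(1+C\eps/C_2)\vol P$. Thus $\vol P\ge1-\eps$ if $C_2$ is large.

\textbf{Lower bound.} Let $\ell=\min\{d,\lceil\log(1/\eps)\rceil+1\}\ge2$. Apply Lemma \ref{lem-polytope} in $\rr^\ell$ with $\lambda=3\eps$. Take the product of $\lfloor d/\ell\rfloor$ copies of that polytope with a cube in the remaining coordinates, and scale it to have volume $e^{-2\eps}<1-\eps$. The resulting polytope $P\subset\rr^d$ is defined by $M$ half-spaces, where
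\[
M\ge c\,\frac d\ell\,\eps^{-\frac{\ell-1}{\ell+1}}\ge\frac{c\,d}{\min\{d,\log(1/\eps)\}}\,\eps^{-\frac{d-1}{d+1}}.
\]
Here we used that $\eps^{2/(\ell+1)}\ge e^{-2}$ when $\ell<d$.

For each of these half-spaces, the intersection of the others has volume greater than one. Choose $r-1$ convex bodies of volume one in that intersection. This gives $(r-1)M$ bodies, and each half-space contains all but at most $r-1$ of them. In any partition into $r$ parts, each half-space therefore contains a whole part. The intersection of the convex hulls then lies in $P$, so $T(d,r,\eps)>(r-1)M$.
\end{proof}

\section{Tverberg results with an analytic proof}\label{sec-analytic}

We now reduce the dependence on the dimension.

\begin{theorem}[Tverberg for volume in high dimensions]\label{thm-high}
We have
\[
T(d,r,\eps)\le C\,\frac{dr}{\eps}\,\log^2\frac d\eps\,\log\frac{dr}\eps.
\]
\end{theorem}

In this section we write $\Lambda=d/\eps\ge2d$ and $L=\log\Lambda$. The letter $Z$ denotes a standard Gaussian vector in $\rr^d$, independent of everything else.

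\subsection{Log-concave measures}

We use three standard facts, for which we refer to \cite{BGVV}.
\begin{itemize}
\item If $X$ has density proportional to $e^{-U}$, with $U$ convex, then $\E U(X)\le\min U+d$.
\item For a log-concave density on the line, the standard deviation, the mean absolute deviation, and the reciprocal of the maximum agree up to absolute constant factors.
\item For a log-concave vector $X$ and any norm, $(\E\|X\|^2)^{1/2}\le C\,\E\|X\|$.
\end{itemize}

We also use two deeper results. A \textit{gauge} is a non-negative, convex, positively homogeneous function on $\rr^d$.

\begin{theoremp}[Klartag 2023 \cite{Kla}]
Let $\nu$ be a log-concave probability measure on $\rr^d$ with variance at most $\kappa^2$ in every direction. For every bounded locally Lipschitz function $\varphi$,
\begin{equation}\label{eq-cheeger}
\E_\nu|\varphi-\E_\nu\varphi|\le C\kappa\sqrt{\log d}\ \E_\nu|\nabla\varphi|.
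\end{equation}
\end{theoremp}

\begin{theoremp}[Bizeul, Klartag 2025 {\cite[Corollary 1.6]{BK}}]
Let $X$ be a log-concave vector in $\rr^d$ with mean $b$ and covariance matrix $R^2$, where $R$ is positive definite. For every gauge $N$,
\begin{equation}\label{eq-gauge}
\E N(RZ)\le C\log d\ \E N(X-b).
\end{equation}
\end{theoremp}

Inequality \eqref{eq-cheeger} enters through the following lemma.

\begin{lemma}\label{lem-perturb}
Let $\mu$ be a log-concave probability measure with identity covariance. Let $w\ge0$ be locally Lipschitz. If $e^w\mu$ is log-concave and $\E_\mu e^w=1+\alpha\le2$, then
\[
\alpha\le2\,\E_\mu w+C\sqrt{\log d}\ \E_\mu|\nabla w|.
\]
\end{lemma}

\begin{proof}
Let $\nu=e^w\mu/(1+\alpha)$, so that $\mu\le2\nu$. The density of each one-dimensional marginal of $\nu$ has maximum at least $c$. Hence $\nu$ has variance at most $C$ in every direction. For $\varphi=1-e^{-w}\le w$ we have $\E_\nu|\nabla\varphi|\le\E_\mu|\nabla w|$ and
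\[
\frac\alpha2\le\frac{\alpha}{1+\alpha}=\E_\nu\varphi\le\E_\mu\varphi+\E_\mu|\varphi-\E_\nu\varphi|\le\E_\mu w+2\,\E_\nu|\varphi-\E_\nu\varphi|.
\]
Now apply \eqref{eq-cheeger}.
\end{proof}

\subsection{A volume bound for convex functions}

The next lemma is the core of the argument. It concerns a convex function that can be made to vanish on a random set of volume one while decreasing very little, on average, at each point.

\begin{lemma}\label{lem-stable}
There is an absolute constant $c_0\in(0,1)$ such that the following holds with $\eta=c_0/(\Lambda L^2)$. Let $\|\cdot\|$ be a norm on $\rr^d$. Let $V,V_1,\ldots,V_n$ be convex functions with $0\le V_i\le V$, such that each $V_i$ vanishes on a set of volume one. Suppose that for all $x$,
\begin{gather}
d\,(\|x\|-1)\le V(x)\le\Lambda^7\|x\|,\label{eq-size}\\
\frac1n\sum_{i=1}^n\big(V(x)-V_i(x)\big)\le\eta\big(V(x)+\eps\|x\|\big).\label{eq-stable}
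\end{gather}
Then $\int e^{-V/2}\ge e^{-\eps}$.
\end{lemma}

To apply Lemma \ref{lem-perturb} to $V-V_i$, we need to control its gradient. We do so by convolving with a Gaussian. The shape of the Gaussian has to match the covariance of the smoothed measure, which we arrange with a fixed point argument.

\begin{proof}
Suppose that $\int e^{-V/2}<e^{-\eps}$, and write $\int e^{-V}=e^{-g}$. Then $\eps<g<\infty$. For a small absolute constant $c_1$, put
\[
s=\frac{\min\{g,d\}}{28d}\ge\frac1{28\Lambda},\qquad\rho=\frac{c_1}L.
\]

\textit{Step 1: smoothing.} Let $\mathcal{S}$ be the set of pairs $(a,S)$, with $a\in\rr^d$ and $S$ symmetric positive semidefinite, such that $\E V(a+\rho SZ)\le7d$. This set is convex. By \eqref{eq-size}, it is compact and contains $(0,0)$. Given $(a,S)\in\mathcal{S}$, define the convex functions
\[
U(x)=\E V(x+s\rho SZ),\qquad U_i(x)=\E V_i(x+s\rho SZ).
\]
Convexity gives $V\le U$, and also
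\[
U((1-s)y+sa)\le V(y)+7sd,\qquad U_i((1-s)y+sa)\le V_i(y)+7sd.
\]
Since $(1-s)^de^{-7sd}\ge e^{-9sd}\ge e^{-g/2}$, we obtain
\begin{equation}\label{eq-masses}
e^{-3g/2}\le\int e^{-U}\le e^{-g},\qquad\int e^{-U_i}\ge e^{-g/2}.
\end{equation}

Let $\mu$ be the probability measure with density proportional to $e^{-U}$, and let $X$ have law $\mu$. As $U(sa)\le7sd\le d$, we have $\E U(X)\le2d$. By Jensen's inequality, $e^{\E U(X)/2}\le\int e^{-U/2}\big/\int e^{-U}\le e^{3g/2}$. Together with \eqref{eq-size}, this gives
\begin{equation}\label{eq-energy}
\E V(X)\le\E U(X)\le3\min\{g,d\},\qquad\E\|X\|\le4.
\end{equation}

\textit{Step 2: choosing the Gaussian.} Let $b$ be the mean of $X$, and let $R$ be the positive definite square root of its covariance matrix. We claim that $(b,R)\in\mathcal{S}$.

We have $V(b)\le3d$ and $\|b\|\le4$. Let $N$ be the Minkowski functional of $\{V\le6d\}-b$. Convexity along rays from $b$ shows that $N(y)\le1+V(b+y)/(3d)$, so $\E N(X-b)\le2$. By \eqref{eq-gauge}, $\E N(RZ)\le CL$.

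If $\ell\le N$ is a linear functional, then $\ell(X-b)$ has mean zero, so $\E|\ell(X-b)|\le2\,\E N(X-b)\le4$. Its standard deviation is therefore at most $C$. Since $N$ is the supremum of such functionals, $z\mapsto N(Rz)$ is $C$-Lipschitz. For small $c_1$, Gaussian concentration gives
\[
\pp\big(V(b+\rho RZ)>6d\big)=\pp\big(N(RZ)>L/c_1\big)\le\Lambda^{-20}.
\]
Since $\E\|X-b\|\le8$, inequality \eqref{eq-gauge} also gives, for small $c_1$,
\begin{equation}\label{eq-noise}
\big(\E\|\rho RZ\|^2\big)^{1/2}\le1.
\end{equation}
By \eqref{eq-size} and the Cauchy--Schwarz inequality, $\E V(b+\rho RZ)\le6d+5\Lambda^7\Lambda^{-10}\le7d$. This proves the claim, and we now fix $c_1$.

The map $(a,S)\mapsto(b,R)$ is continuous by dominated convergence, because $e^{-U}\le e^{-V}$. By Brouwer's theorem it has a fixed point, so we may assume that $S=R$. From here on we use \eqref{eq-masses} only through ratios of integrals. Hence we may change coordinates linearly so that $S=R$ is the identity.

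\textit{Step 3: the contradiction.} Let $Y=X+s\rho Z$. By \eqref{eq-energy} and \eqref{eq-noise}, $\E\|Y\|^2\le C$. Take the expectation of \eqref{eq-stable} at $Y$. We find an index $i$ for which $w=U-U_i\ge0$ satisfies
\[
\E_\mu w\le\eta\big(\E U(X)+C\eps\big)\le C\eta sd.
\]

Put $W=V-V_i$, so $0\le W\le V$. Differentiating the Gaussian density gives $s\rho\nabla w(x)=\E[W(x+s\rho Z)Z]$. Let $v(x)$ be the unit vector in the direction of $\nabla w(x)$, or a fixed unit vector if the gradient vanishes. Then $\xi=\langle Z,v(X)\rangle$ is a standard normal variable. For $\lambda=C_3\sqrt L$ we get
\begin{align*}
s\rho\,\E_\mu|\nabla w|=\E[W(Y)\xi]&\le\lambda\,\E W(Y)+\big(\E V(Y)^2\big)^{1/2}\big(\E(\xi-\lambda)_+^2\big)^{1/2}\\
&\le\lambda\,\E_\mu w+C\Lambda^7e^{-\lambda^2/4}.
\end{align*}
Therefore,
\[
\E_\mu|\nabla w|\le CC_3L^{3/2}\eta d+CL\Lambda^{8-C_3^2/4}.
\]

On the other hand, \eqref{eq-masses} shows that $\E_\mu e^w\ge e^{g/2}>1+\eps/2$, where the left side may be infinite. For $0\le t<1$, the measure $e^{tw}\mu$ has density proportional to $e^{-(1-t)U-tU_i}$, so it is finite and log-concave. By continuity and monotone convergence, some $t<1$ satisfies $\E_\mu e^{tw}=1+\eps/2$. Lemma \ref{lem-perturb}, applied to $tw$, yields
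\[
\frac\eps2\le CC_3L^2\eta d+C\Lambda^{10-C_3^2/4}=CC_3c_0\,\eps+C\Lambda^{10-C_3^2/4}.
\]
Here $C$ depends on neither $C_3\ge1$ nor $c_0$. Since $\eps\ge1/\Lambda$ and $\Lambda\ge4$, this is false if we first take $C_3$ large and then take $c_0$ small.
\end{proof}

\subsection{Random convex hulls}

\begin{lemma}\label{lem-hull}
There is an integer $m=m(d,\eps)$ with $d\le m\le C\Lambda L^3$ and the following property. Let $K_1,\ldots,K_n$ be convex bodies of volume one, let $P_0$ be any convex body, and let $i_1,i_2,\ldots$ be independent uniform elements of $\{1,\ldots,n\}$. There is a convex body $P$ of volume at least $1-3\eps$ such that
\[
\pp\big(x\notin\conv(P_0\cup K_{i_1}\cup\dots\cup K_{i_m})\big)\le1/\Lambda\qquad\mbox{for all }x\in P.
\]
\end{lemma}

\begin{proof}
Assume that the origin is an interior point of $P_0$. Let $H_j=\conv(P_0\cup K_{i_1}\cup\dots\cup K_{i_j})$ for $j\ge0$. Take $\eta$ from Lemma \ref{lem-stable}, and choose $m=\lceil CL/\eta\rceil$ so that $(1+\eta)^{-m}\le\eta\eps\Lambda^{-7}$. Let $p_0,\ldots,p_m$ be weights with sum one and $p_j=(1+\eta)^jp_0$. Then $p_0\le\eta\eps\Lambda^{-7}$.

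\textit{Step 1: choosing the norm.} For a convex body $E$, let $\dist_E$ be the distance in the norm with unit ball $E-E$. Define
\[
\Gamma(E)=\Big\{x:\sum_{j=0}^mp_j\,\E\dist_E(x,H_j)\le\Lambda^{-5}\Big\}.
\]
This is a convex body containing $P_0$, and $\Gamma$ preserves inclusions. If $H$ is the convex hull of $P_0$ and all the $K_i$, then $\Gamma(E)\subset H+\Lambda^{-5}(E-E)$. So $E\subset\Gamma(E)$ implies $\diam E\le2\diam H$, and all bodies $E$ with this property lie in a fixed bounded set.

As in the Knaster--Tarski theorem, let $D$ be the closed convex hull of all bodies $E$ with $E\subset\Gamma(E)$. One such body is $P_0$. Each of them lies in $\Gamma(D)$, so $D\subset\Gamma(D)$. Then $\Gamma(D)\subset\Gamma(\Gamma(D))$, and hence $\Gamma(D)=D$. Let $\|\cdot\|$ be the norm with unit ball $D-D$.

\textit{Step 2: the volume of $D$.} Let $f_j(x)=\E\dist_D(x,H_j)$, so that $\|x\|\ge f_0(x)\ge f_1(x)\ge\cdots$. With $\beta=4\Lambda^6\le\Lambda^7$, put
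\[
V(x)=\beta\sum_{j=0}^mp_jf_j(x),\qquad V_i(x)=\beta\sum_{j=0}^mp_j\,\E\dist_D\big(x,\conv(H_j\cup K_i)\big).
\]
These functions are convex, $0\le V_i\le V$, and $V_i$ vanishes on $K_i$. We have $V(0)=0$ and $D=\{V\le4\Lambda\}$. Thus $V\ge4\Lambda t$ on the boundary of $tD$ for all $t\ge1$. Since $D\subset D-D$, condition \eqref{eq-size} follows. Condition \eqref{eq-stable} follows by summation by parts:
\[
\frac1n\sum_{i=1}^n(V-V_i)=\beta\sum_{j=0}^mp_j(f_j-f_{j+1})\le\beta p_0f_0+\beta\sum_{j=1}^m(p_j-p_{j-1})f_j\le\eta\eps\|x\|+\eta V.
\]
Lemma \ref{lem-stable} now gives
\[
e^{-\eps}\le\int e^{-V/2}\le\Big(1+d\int_1^\infty t^{d-1}e^{-2\Lambda t}\,dt\Big)\vol D\le(1+\eps)\vol D.
\]
Hence $\vol D\ge e^{-2\eps}$.

\textit{Step 3: from small distance to containment.} Choose a point $z$ and a scalar product so that $z+B_d\subset D\subset z+dB_d$. Let $\theta=1/\Lambda$ and $P=(1-\theta)D+\theta z$. Then $\vol P\ge(1-\eps)e^{-2\eps}\ge1-3\eps$.

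We have $f_m\le\Lambda^{-5}$ on $D$, and $D-D\subset2dB_d$. So each point of $D$ has expected Euclidean distance at most $2d\Lambda^{-5}$ from $H_m$. Fix $y\in D$ and an orthonormal basis $e_1,\ldots,e_d$. By Markov's inequality, the points $y,z\pm e_1,\ldots,z\pm e_d$ all lie within distance $\theta/\sqrt d$ of $H_m$, except with probability at most $(2d+1)\cdot2d^{3/2}\Lambda^{-4}\le1/\Lambda$. When they do, every unit vector $u$ satisfies
\[
h_{H_m}(u)\ge\langle y,u\rangle-\frac\theta{\sqrt d}\qquad\mbox{and}\qquad h_{H_m}(u)\ge\langle z,u\rangle+\frac{1-\theta}{\sqrt d}.
\]
Adding these with weights $1-\theta$ and $\theta$ shows that $(1-\theta)y+\theta z\in H_m$.
\end{proof}

\subsection{Constructing the partitions}

\begin{proof}[Proof of Theorem \ref{thm-high}]
Take $(r-1)(d+1)+1$ of the sets, choose an interior point of each, and apply Tverberg's theorem to these points. We get disjoint subfamilies $\mathcal{B}_1,\ldots,\mathcal{B}_r$ whose convex hulls have a common interior point. These convex hulls therefore contain a common convex body $P_0$.

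Let $\ell=\lceil\log(r/\eps)/L\rceil$. Apply Lemma \ref{lem-hull} to $P_0$ and $r\ell m$ further sets, obtaining a body $P$. Split these sets uniformly at random into $r$ classes of size $\ell m$, and let $\mathcal{A}_j$ consist of $\mathcal{B}_j$ and the $j$-th class.

A uniformly random subfamily of size $\ell m$ can be generated by drawing $\ell m$ members independently, discarding repetitions, and filling the vacancies at random. Grouping the draws into $\ell$ blocks, we see that
\[
\pp(x\notin\conv\mathcal{A}_j)\le\Lambda^{-\ell}\le\eps/r\qquad\mbox{for all }x\in P.
\]
So the expected volume of $\bigcap_j\conv\mathcal{A}_j$ is at least $(1-\eps)\vol P\ge1-4\eps$. We used at most $Cr\Lambda L^2\log(dr/\eps)$ sets. Replacing $\eps$ by $\eps/4$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
The lower bound and the upper bound $Cd\log d$ are Theorem \ref{thm-fixed}. If $\eps<e^{-d}$, then $d\log d\le\log^2(1/\eps)$, so the other upper bound follows as well. If $\eps\ge e^{-d}$, then $\eps^{-1}\le e^2\eps^{-(d-1)/(d+1)}$, and it follows from Theorem \ref{thm-high}.
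\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-same}]
For the first bound, apply Theorem \ref{thm-high} with $\eps=C_4\log^2d\,\log(dr)/d$, where $C_4$ is large. If this $\eps$ exceeds $1/2$, the bound is trivial with $C=2C_4$.

For the second bound we may assume that $d$ is large, since bounded dimensions are covered by \cite{SXS}. Construct $\mathcal{B}_1,\ldots,\mathcal{B}_r$ and $P_0$ as in the proof of Theorem \ref{thm-high}. At least $rd^2/4$ sets remain. Apply Lemma \ref{lem-hull} to them with $\eps=1/4$, so that $\Lambda=4d$ and $\vol P\ge1/4$. Let $\ell=\lfloor d^2/(8m)\rfloor$, which satisfies $cd/\log^3d\le\ell\le d$.

Consider the unit vectors with $\ell$ coordinates equal to $\pm\ell^{-1/2}$. There are at most $(2d)^\ell$ of them, and their convex hull contains the cube $(\sqrt\ell/d)[-1,1]^d$. It therefore occupies at least a $(c\ell/d)^{d/2}$ fraction of $B_d$. Macbeath \cite{Mac} proved that \textit{the largest fraction of the volume of a convex body that can be occupied by an inscribed polytope with a given number of vertices is smallest for the ball}. Hence there is a set $Y\subset P$ with $|Y|\le(2d)^\ell$ and $\vol(\conv Y)\ge(c/\log d)^{3d/2}$.

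Choose $2r$ disjoint random classes of $\ell m$ sets each. The convex hull of $P_0$ and a given class fails to contain $Y$ with probability at most $(2d)^\ell(4d)^{-\ell}\le1/2$. For some outcome, at least $r$ classes succeed. Add one of them to each $\mathcal{B}_j$.
\end{proof}

\section{Final remarks and open problems}\label{sec-remarks}

\subsection{The logarithmic factors}

Theorem \ref{thm-main} leaves a polylogarithmic gap when $d$ grows. One factor can be removed with the recent proofs of the Kannan--Lov\'asz--Simonovits conjecture, such as \cite{BKL}. They eliminate the factor $\sqrt{\log d}$ in \eqref{eq-cheeger}. By \cite[Theorem 1.5]{BK}, they also replace $\log d$ by $\sqrt{\log d}$ in \eqref{eq-gauge}. The proof of Lemma \ref{lem-stable} then works with $\rho=c_1/\sqrt L$ and $\eta=c_0/(\Lambda L)$, and $\log^2(d/\eps)$ becomes $\log(d/\eps)$ in Theorems \ref{thm-main} and \ref{thm-high}.

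\begin{problem}
Is $T(d,2,1/2)=O(d)$?
\end{problem}

\subsection{Partitions into very many parts}

The factor $\log r$ in Theorem \ref{thm-high} comes from a union bound over the parts. Theorem \ref{thm-fixed} avoids it, at the cost of a second factor of $d$. When $r$ is exponential in $d$, we only know that $T(d,r,1/2)/r$ lies between $cd$ and $Cd^2\log d$.

\begin{problem}
Is $T(d,r,1/2)\le Crd\log^Cd$ for all $r$ and $d$?
\end{problem}

\end{document}
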